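\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{parskip}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\theoremstyle{plain}
\newtheorem{myfact}{Fact}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\AST}{\mathcal{AST}}
\newcommand{\EXP}{\mathcal{EXP}}
\newcommand{\LEXP}{\mathcal{LEXP}}
\newcommand{\UEXP}{\mathcal{UEXP}}
\newcommand{\E}[2]{\mathrm{E}_{#1}(#2)}
\newcommand{\Term}[1]{\mathrm{Pr}_{#1}({\downarrow})}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\While}{\texttt{WHILE}\,}
\newcommand{\coin}[2]{\{#1\}\,[1/2]\,\{#2\}}

\begin{document}

\title{One Coin--Tossing Loop Shows that Expected Outcomes and
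Almost--Sure Termination are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a shorter proof of the results of Kaminski and Katoen on
probabilistic while--programs with the usual arithmetic: almost--sure
termination and equality of an expected outcome with a given rational are
$\Pi^0_2$--complete, strict rational upper bounds on expected outcomes form a
$\Sigma^0_2$--complete set, and strict rational lower bounds are recursively
enumerable. All three hardness results are read off one program with one
probabilistic choice. The only external fact used is that while--programs
compute all computable functions.
\end{abstract}

\section{Introduction}

A probabilistic program may toss coins while it runs. Two basic questions about
such a program are (1) whether it terminates with probability one, and (2) how
the expected final value of a variable compares with a given rational number.
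Kaminski and Katoen~\cite{KK14,KK15} located both questions in the arithmetical
hierarchy. Their classification was later extended to expected run--times and
covariances~\cite{KK15,KKM16,KKM19} and to quantum programs~\cite{AMPP}. An
earlier relative is the theorem of Cenzer and Remmel that having positive
measure is a $\Sigma^0_2$--complete property of effectively closed sets of
binary sequences~\cite{CR}.

The proofs in~\cite{KK14,KK15} start from the $\Pi^0_2$--completeness of the
universal halting problem and use three reductions. For expected outcomes, they
draw two geometrically distributed numbers. The first is decoded into an input
for an ordinary program and the second serves as a step count $s$. An
interpreter tests whether the program halts after exactly $s$ steps, and an
output of $2^{s+1}$ cancels the probability of having guessed $s$. A second
reduction, which simulates the program on a random input, gives hardness of
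almost--sure termination. A third one reduces almost--sure termination to
expected outcomes and so places it in $\Pi^0_2$.

In this paper we replace these three reductions by one, which starts from the
definition of $\Pi^0_2$. Given a statement $\forall i\,\exists j\colon
\R(a,i,j)$, we search for witnesses for $i=0,1,2,\ldots$ in turn, and
\emph{after each success we stop with probability $1/2$}. If there are $N$
successes, the program terminates with probability $1-2^{-N}$, and this equals
one exactly if the statement is true. The flag that stops the loop has value
one on termination, so its expected outcome is the same number.

The argument therefore needs no complete problem to start from, no enumeration
of variable valuations, no interpreter inside the program, no guessed step
count, and no rescaling of the output. The saving is largest for expected
outcomes. For almost--sure termination the earlier reduction was already short,
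and ours is a close relative of it (Remark~\ref{rem:normal}), but it no longer
requires a construction of its own.

The ingredients have precedents. Working through inputs in order while tossing
coins occurs in the hardness proofs for positive almost--sure
termination~\cite[Theorem~8]{KK15} and infinite
covariance~\cite[Lemma~5]{KKM16}; there the coin is tossed after every simulated
step, and exponential weights compensate for it. Stopping with a fixed
probability at each success is how Hahn \emph{et al.}~\cite{Hahn} turn B\"uchi
objectives into reachability objectives in finite Markov decision processes.
Our membership proofs are the standard approximation from below, as
in~\cite{KK14} and~\cite[Theorem~23]{Shen}, written a little more compactly.

\section{Preliminaries}

We let $\N=\{0,1,2,\ldots\}$ and identify programs, variables, rationals and
tuples of these with natural numbers by a computable coding.

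\begin{mydef}[Arithmetical Hierarchy~\cite{Odifreddi}]
A set $\A\subseteq\N$ is in $\Sigma^0_1$, or \textbf{recursively enumerable},
if it has the form $\{a\mid\exists j\colon\R(a,j)\}$ with $\R$ decidable. It is
in $\Pi^0_2$ if it has the form
$\{a\mid\forall i\,\exists j\colon\R(a,i,j)\}$ with $\R$ decidable. It is in
$\Sigma^0_2$ if its complement is in $\Pi^0_2$.
\end{mydef}

\begin{mydef}[Many--One Reducibility and Completeness~\cite{Odifreddi}]
A computable function $f$ \textbf{reduces} $\A$ to $\B$ if
$a\in\A\Longleftrightarrow f(a)\in\B$ for all $a$. A set $\B$ is \textbf{hard}
for a class if every set in the class reduces to $\B$, and \textbf{complete}
if it also belongs to the class.
\end{mydef}

\section{Probabilistic Programs}

We use the language of~\cite{KK14}, a fragment of McIver and Morgan's
pGCL~\cite{MM}.

\begin{mydef}[Syntax]
\textbf{Probabilistic programs} are generated by the grammar
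\[
P ~::=~ v:=e ~\mid~ P;\,P ~\mid~ \{P\}\,[p]\,\{P\} ~\mid~ \While(b)\,\{P\},
\]
where $v$ is a variable, $p\in[0,1]$ is rational, $e$ is an arithmetic
expression and $b$ is a Boolean expression. A program without probabilistic
choices is \textbf{ordinary}.
\end{mydef}

The stock of expressions is left open in~\cite{KK14}. We assume only that
evaluation is computable and that variables, natural constants, addition,
subtraction, and the tests $v=0$ and $v\neq0$ are available.

\begin{mydef}[Semantics]
Variables hold non--negative rationals and are initially $0$. An assignment
$v:=e$ stores the maximum of $0$ and the value of $e$. Sequencing and loops
take their usual deterministic steps. At $\{P_1\}\,[p]\,\{P_2\}$ there are two
possible steps: the \emph{left} one, to $P_1$, has weight $p$, and the
\emph{right} one, to $P_2$, has weight $1-p$. All other steps have weight $1$.

A \textbf{terminating run} $\rho$ is a finite sequence of steps from the start
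of the program to its end, including the record of left and right choices. We
write $\wt(\rho)$ for the product of the weights of its steps and $\rho(v)$ for
the final value of $v$.
\end{mydef}

The following textbook fact is all that we import.

\begin{myfact}[Turing Completeness {\cite[Section~I.5]{Odifreddi}}]
\label{fact}
Every total computable function $\N^m\to\N$ is computed by an ordinary program.
\end{myfact}

It allows any decidable condition $b$ on variables that hold natural numbers to
serve as a loop guard. Take a program for the characteristic function of $b$
and rename its variables to fresh ones. Precede it by assignments that copy in
the arguments and set its other variables to $0$, and call the result $D$, with
output variable $r$. Then $\While(b)\,\{C\}$ abbreviates
$D;\,\While(r\neq0)\,\{C;\,D\}$. Since $D$ always terminates, tosses no coin
and writes only to fresh variables, it affects neither weights nor outcomes.

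\section{Expected Outcomes and Termination Probabilities}

\begin{mydef}[Expected Outcomes and Termination Probabilities]
\label{def:exp}
With $\rho$ ranging over the terminating runs of $P$, let
\[
\E{P}{v}=\sum_\rho \wt(\rho)\cdot\rho(v)\in[0,\infty]
\qquad\text{and}\qquad
\Term{P}=\sum_\rho\wt(\rho).
\]
\end{mydef}

These are the sums of~\cite[Definition~6]{KK14}, where each terminating run is
indexed by its length and its sequence of choices. In particular,
non--termination contributes $0$ to an expected outcome.

\begin{mydef}[$\LEXP$, $\UEXP$, $\EXP$, and $\AST$]
For programs $P$, variables $v$ and rationals $q$, let
\begin{align*}
\LEXP&=\{(P,v,q)\mid q<\E{P}{v}\}, &
\UEXP&=\{(P,v,q)\mid q>\E{P}{v}\},\\
\EXP&=\{(P,v,q)\mid q=\E{P}{v}\}, &
\AST&=\{P\mid \Term{P}=1\}.
\end{align*}
The programs in $\AST$ are said to \textbf{terminate almost surely}.
\end{mydef}

\section{Hardness of Computing Expected Outcomes}

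We begin with membership, for all four sets at once.

\begin{mylem}
\label{lem:member}
$\LEXP\in\Sigma^0_1$, \ $\UEXP\in\Sigma^0_2$, \ and \ $\EXP,\AST\in\Pi^0_2$.
\end{mylem}

\begin{proof}
Let $e_n$ be the part of the sum $\E{P}{v}$ that comes from runs of at most $n$
steps. There are at most two ways to take each step, so $e_n$ is a rational
computable from $P$, $v$ and $n$. All summands are non--negative, so
$\E{P}{v}=\sup_n e_n$. Whether or not this supremum is finite,
\begin{align*}
q<\E{P}{v} &~\Longleftrightarrow~ \exists n\colon~ q<e_n,\\
q>\E{P}{v} &~\Longleftrightarrow~ \exists k\,\forall n\colon~ e_n+2^{-k}\le q,\\
q=\E{P}{v} &~\Longleftrightarrow~ \forall k\,\exists n\colon~ e_k\le q<e_n+2^{-k}.
\end{align*}
In the last line, the left inequalities together say $\sup_n e_n\le q$ and the
right ones say $q\le\sup_n e_n$. For $\AST$, use the last line with $q=1$ and
the partial sums of $\Term{P}$.
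\end{proof}

We turn to hardness. Fix a set $\A\in\Pi^0_2$ and a decidable relation $\R$
with $\A=\{a\mid\forall i\,\exists j\colon\R(a,i,j)\}$. For $a\in\N$, let $P_a$
be the program
\[
\begin{array}{l}
x:=a;\\
\While(v=0)\,\{\\
\qquad j:=0;~~\While(\neg\R(x,i,j))\,\{\,j:=j+1\,\};\\
\qquad \coin{v:=1}{i:=i+1}\\
\}
\end{array}
\]
The map $a\mapsto P_a$ is computable, as it only writes the constant $a$ into a
fixed text.

\begin{mylem}
\label{lem:loop}
$\E{P_a}{v}=\Term{P_a}$. This number equals $1$ if $a\in\A$ and is less than
$1$ if $a\notin\A$.
\end{mylem}

\begin{proof}
Let $N$ be the least $k$ for which no $j$ satisfies $\R(a,k,j)$, and let
$N=\infty$ if there is no such $k$. Thus $a\in\A$ iff $N=\infty$.

Number the rounds of the outer loop $0,1,2,\ldots$, so that $i=k$ when round
$k$ begins. In a round $k<N$ the inner loop finds a witness and the coin is
tossed. Left ends the program with $v=1$, and right leads to round $k+1$. If
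$N$ is finite, round $N$ never leaves the inner loop. Hence there is exactly
one terminating run for each $k<N$, namely $k$ right choices followed by a left
one, and there are no others. This run has weight $2^{-(k+1)}$ and ends with
$v=1$. With $2^{-\infty}=0$ we get
\[
\E{P_a}{v}~=~\Term{P_a}~=~\sum_{k<N}2^{-(k+1)}~=~1-2^{-N}.\qedhere
\]
\end{proof}

\begin{mythm}
\label{thm:exp}
$\EXP$ is $\Pi^0_2$--complete and $\UEXP$ is $\Sigma^0_2$--complete.
\end{mythm}

\begin{proof}
Membership is Lemma~\ref{lem:member}. By Lemma~\ref{lem:loop}, the map
$a\mapsto(P_a,v,1)$ reduces $\A$ to $\EXP$ and $\N\setminus\A$ to $\UEXP$. Here
$\A$ is an arbitrary $\Pi^0_2$--set, so $\N\setminus\A$ is an arbitrary
$\Sigma^0_2$--set.
\end{proof}

\section{Hardness of Deciding Almost--Sure Termination}

No further construction is needed.

\begin{mythm}
\label{thm:ast}
$\AST$ is $\Pi^0_2$--complete.
\end{mythm}

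\begin{proof}
Membership is Lemma~\ref{lem:member}. By Lemma~\ref{lem:loop}, the map
$a\mapsto P_a$ reduces the arbitrary $\Pi^0_2$--set $\A$ to $\AST$.
\end{proof}

This finishes the proof of the classification. The programs built
in~\cite{KK14} have two additional features that are not part of the theorems.
The following remarks, on which nothing above depends, recover each of them.

\begin{myrem}[Separating Randomization from Computation]
\label{rem:normal}
Move the search for $j$ out of the outer loop of $P_a$ and place it after that
loop. Now all coins are tossed first. There is one terminating run, of weight
$2^{-(k+1)}$ and with $v=1$, for each $k$ such that
$\exists j\colon\R(a,k,j)$. So the statement of Lemma~\ref{lem:loop} remains
true. This variant is essentially the reduction for $\AST$ in~\cite{KK14}, with
a witness search in place of input decoding and simulation.
\end{myrem}

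\begin{myrem}[Almost--Surely Terminating Instances]
The hardness in Theorem~\ref{thm:exp} persists if only almost--surely
terminating programs are admitted. For this we borrow the exponential
compensation of~\cite{KK14}. Obtain $P'_a$ from $P_a$ by prefixing $w:=1$ and
replacing the inner loop with
\[
\While(w\neq0\wedge\neg\R(x,i,j))\,\{\,j:=j+1;~\coin{w:=0}{w:=w+w}\,\}.
\]
After finitely many steps, $P'_a$ always either ends or tosses a coin, and no
toss follows two consecutive left choices. So it ends within $2t$ tosses with
probability at least $1-(3/4)^t$, and $P'_a\in\AST$. Its terminating runs with
$w\neq0$ are those in which all inner tosses go right, and these correspond
bijectively to the terminating runs of $P_a$. If such a run has $m$ inner
tosses, its weight is $2^{-m}$ times that of its counterpart, and it ends with
$w=2^m$. Hence $\E{P'_a}{w}=\Term{P_a}$, and $a\mapsto(P'_a,w,1)$ is the
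required reduction.
\end{myrem}

\section{Conclusion}

A $\Pi^0_2$--statement says that a deterministic search succeeds infinitely
often. One coin toss per success turns this into termination with probability
one, and at the same time into an expected outcome of one. Together with
approximation from below, this yields the whole classification of~\cite{KK14}.

The proof also shows that the hardness does not depend on complicated values.
Every $\E{P_a}{v}$ is $1$ or of the form $1-2^{-N}$ with $N\in\N$, so the three
problems remain hard for programs with a single fair choice statement whose
termination probability and expected outcome are known to be dyadic rationals.

\begin{thebibliography}{10}

\bibitem{AMPP}
M.~Avanzini, G.~Moser, R.~P\'echoux, and S.~Perdrix.
On the hardness of analyzing quantum programs quantitatively.
arXiv:2312.13657, 2023.

\bibitem{CR}
D.~Cenzer and J.~B. Remmel.
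Index sets for $\Pi^0_1$ classes.
\emph{Annals of Pure and Applied Logic}, 93:3--61, 1998.

\bibitem{Hahn}
E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak.
Omega-regular objectives in model-free reinforcement learning.
In \emph{TACAS}, 2019.

\bibitem{KK14}
B.~L. Kaminski and J.-P. Katoen.
Analyzing expected outcomes and almost-sure termination of probabilistic
programs is hard.
arXiv:1410.7225, 2014.

\bibitem{KK15}
B.~L. Kaminski and J.-P. Katoen.
On the hardness of almost-sure termination.
In \emph{MFCS}, 2015. arXiv:1506.01930.

\bibitem{KKM16}
B.~L. Kaminski, J.-P. Katoen, and C.~Matheja.
Inferring covariances for probabilistic programs.
In \emph{QEST}, 2016. arXiv:1606.08280.

\bibitem{KKM19}
B.~L. Kaminski, J.-P. Katoen, and C.~Matheja.
On the hardness of analyzing probabilistic programs.
\emph{Acta Informatica}, 56:255--285, 2019.

\bibitem{MM}
A.~McIver and C.~Morgan.
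\emph{Abstraction, Refinement and Proof for Probabilistic Systems}.
Springer, 2005.

\bibitem{Odifreddi}
P.~Odifreddi.
\emph{Classical Recursion Theory}.
North-Holland, 1989.

\bibitem{Shen}
A.~Shen.
Around Kolmogorov complexity: basic notions and results.
arXiv:1504.04955, 2015.

\end{thebibliography}

\end{document}
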